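\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Segmented isotonic regression in two variables: exact complexity and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the least-squares fit of a monotone step function of two variables, given as a maximum of at most $K$ quadrant steps, to an arbitrary cloud of $I$ points with integer responses in $[0,X]$. With one variable, the problem is a polynomially solvable shortest-path problem. With two, we prove that it is NP-hard, that it can be solved in time $(IX)^{\mathcal{O}(\sqrt K)}$, and that the order of this exponent is optimal under the Exponential Time Hypothesis. Our main result is a quasi-polynomial approximation scheme: with at most $(1+\eps)K$ steps, it attains an error within a factor $1+\eps$ of the best $K$-step fit. It rests on a separator lemma for monotone surfaces. We also give a nearly linear-time algorithm that uses $\mathcal{O}(K\log(IX))$ steps and loses a constant factor in the error. With four variables, no such approximation scheme exists unless NP has quasi-polynomial algorithms. The work is motivated by the estimation of bids for electricity consumers who respond to two prices.
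\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider the problem of fitting a monotone function with a limited number of steps to a cloud of points when the explanatory variable has two components. \citet{bucarey} solve the case of one component exactly by dynamic programming, in order to estimate the bidding curve of a pool of electricity consumers. They close by asking for a multivariate extension. The application itself calls for one, since a consumer who can shift load between two periods responds to both prices.

A bidding curve with $K$ steps is a list of $K$ bids of the form ``buy $u_k$ if the price is at most $q_k$'', of which the largest acceptable one is executed. We keep this definition and let the price and the limits $q_k$ be vectors in the plane. For $I$ observations with arbitrary prices and integer responses in $[0,X]$, we prove the following.
\begin{enumerate}
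\item A fit with at most $(1+\eps)K$ steps, whose squared error is at most $1+\eps$ times that of the best $K$-step fit, can be computed in quasi-polynomial time. The exponent is polynomial in $\log K$ and $1/\eps$ (Theorem~\ref{thm:main}). This is our main result.
\item The exact problem can be solved in time $(IX)^{\mathcal{O}(\sqrt K)}$ (Theorem~\ref{thm:exact}). It is NP-hard, and an exponent $o(\sqrt K)$ would contradict the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).
\item A fit with $\mathcal{O}(K\log(IX))$ steps and at most $23$ times the best $K$-step error can be computed in $\mathcal{O}(I\log^4(IX))$ operations (Theorem~\ref{thm:fast}).
\item The first result fails with four variables, unless NP has quasi-polynomial algorithms (Proposition~\ref{prop:four}).
\end{enumerate}

These results are related to three lines of research.
\begin{description}
\item[\textbf{Statistical regression}.] In one variable the problem is also called \emph{reduced} isotonic regression. Fast exact algorithms are given by \citet{haiminen} and \citet{hardwick}, and the minimax risk by \citet{gao}. In two variables, efficient algorithms are known when one of the two constraints is dropped. Without the limit on the steps, the problem is ordinary isotonic regression (\citet{spouge,stout,fernandes}). Without monotonicity, one can use optimal regression trees (\citet{chatterjee}) or greedy merging (\citet{diakonikolas}). Models with both features, such as monotone trees (\citet{chipman}) and falling rule lists (\citet{wang}), have been fitted by stochastic search. We know of no earlier worst-case guarantees for the bivariate problem with both constraints.

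\item[\textbf{Geometric optimization}.] Our problem amounts to choosing $K$ orthants in three dimensions when some points should be covered and others should not. If covering a point is always beneficial, approximation schemes are known for closely related problems (\citet{mustafa,bringmann}). With both kinds of points, \citet{chanhu} give one for unit squares. We borrow from \citet{adamaszek} the idea of recursively guessing a separator with a short description. The usual next step is to discard or duplicate the few objects that the separator crosses. That is not available here, since a few orthants may cover much more weight than the optimal error, and their penalties are shared. Our main technical contribution is a separator across which the optimum can be made to agree with an incumbent solution, while changing only a small part of it.

\item[\textbf{Parameterized complexity}.] Running times with exponent $\sqrt K$, and matching lower bounds from constraints arranged in a grid, occur in many planar problems (\citet{marx,marxpil,bringmann}). Our exact algorithm and our reduction follow this pattern.
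\end{description}

Section~\ref{s:def} defines the problem. Section~\ref{s:exact} reformulates it and gives the exact algorithm. Section~\ref{s:scheme} presents the approximation scheme, and Section~\ref{s:fast} the nearly linear-time algorithm. The hardness results are in Section~\ref{s:hard}, and Section~\ref{s:conc} concludes.

\section{Problem definition}\label{s:def}

We are given observations $\{(\hat p_i,\hat x_i)\}_{i=1}^I$, where $\hat p_i\in\mathbb{R}^2$ and $\hat x_i\in\{0,1,\dots,X\}$, and an integer $K$. Prices may be repeated. We assume $I\ge2$, $X\ge1$ and $1\le K\le I$. Vectors are compared componentwise, and $[n]=\{1,\dots,n\}$.

A \emph{step} is a pair $(q,u)$ formed by a limit $q\in\mathbb{R}^2$ and a value $u\ge0$. Let $\mathcal{F}_K$ be the class of functions
\begin{equation}
f(p)=\max\{u_k : p\le q_k\},\qquad \max\emptyset=0,
\end{equation}
defined by at most $K$ steps. These functions are non-increasing in both variables. The bivariate least-squares problem is
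\begin{equation}
\text{(LSP2)}\hspace{1cm}\OPT_K=\min_{f\in\mathcal{F}_K}ER(f),\qquad ER(f)=\sum_{i=1}^I\big(\hat x_i-f(\hat p_i)\big)^2 .
\end{equation}
Replacing coordinates by their ranks, we may take all prices and limits in $[I]^2$.

One could also count the rectangles on which $f$ is constant. The two counts are equivalent up to a factor of about two. A non-negative, non-increasing function that is constant on each of $K$ rectangles tiling $[I]^2$ belongs to $\mathcal{F}_K$, with one step at the top right corner of each rectangle. Conversely, by Lemma~\ref{lem:planar} below, a member of $\mathcal{F}_K$ needs at most $2K+1$ rectangles.

\section{Exact algorithm}\label{s:exact}

\subsection{Properties and reformulation}

We first restrict the step values to a finite set. Throughout, $1/\eps$ is a positive integer.

\begin{lemma}\label{lem:values}
The following statements hold.
\begin{enumerate}
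\item LSP2 has an optimal solution with values in the set $V_0$ of fractions in $[0,X]$ with denominator at most $I$.
\item If $ER(f)<1/4$, rounding the step values to the nearest integers gives error zero. Hence $\OPT_K=0$ or $\OPT_K\ge1/4$.
\item One can compute a set $V_\eps$ of $\mathcal{O}(\eps^{-1}I\log(IX/\eps))$ rationals, containing $0$ and every $\hat x_i$, such that some $f\in\mathcal{F}_K$ with values in $V_\eps$ has $ER(f)\le(1+4\eps)\OPT_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Values can be capped at $X$, so an optimum exists. Delete its steps whose value is not taken at any data point. Moving all steps of a value $u>0$ slightly, and together, changes $f$ only where $f=u$. Thus $u$ is the average of the responses in that set, which proves the first statement. The second holds because every residual is smaller than $1/2$.

For the third, put $\eta=\eps/(2I)$. Let $V_\eps$ consist of the non-negative numbers among $0$, $\hat x_i$ and $\hat x_i-\eta(1+\eps)^j$, $j\ge0$. Round the values of an optimal $f$ down to $V_\eps$. If $f(\hat p_i)\ge\hat x_i$, the absolute residual $r$ does not increase. Otherwise it becomes at most $\max\{\eta,(1+\eps)r\}$. The new error is zero if $\OPT_K=0$. If not, it is at most $(1+\eps)^2\OPT_K+\eps/4\le(1+4\eps)\OPT_K$.
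\end{proof}

Next we replace $f$ by the region under its graph. Let $\Omega=[n_1]\times[n_2]\times[n_3]$. For $A\subseteq\Omega$, write $A^\downarrow$ and $A^\uparrow$ for the sets of points that lie weakly below, or weakly above, some point of $A$. A \emph{down-set of} $Z\subseteq\Omega$ is a set $F$ with $F=F^\downarrow\cap Z$. When $Z$ is not mentioned, it is $\Omega$. The maximal elements of a set $F$ are its \emph{peaks}, and $\kappa(F)$ is their number. The \emph{pits} of a down-set of $\Omega$ are the minimal elements of its complement.

Given weights $\alpha,\beta:\Omega\to\mathbb{Q}_{\ge0}$, define
\begin{equation}
c_F(z)=\begin{cases}\alpha(z),&z\in F,\\ \beta(z),&z\notin F,\end{cases}
\qquad E_Z(F)=\sum_{z\in Z}c_F(z).
\end{equation}
The \emph{down-set problem} (DSP) is to minimize $E_\Omega(F)$ over the down-sets with at most $K$ peaks.

\begin{prop}\label{prop:lift}
Let $V=\{0=v_0<v_1<\dots<v_h\}$ contain every $\hat x_i$. Then LSP2 with values restricted to $V$ is an instance of DSP on $\Omega=[I]^2\times[h]$, in which steps correspond to peaks.
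\end{prop}

\begin{proof}
Associate with $f$ the down-set $F=\{(p,j):v_j\le f(p)\}$. It has at most $K$ peaks if and only if $f\in\mathcal{F}_K$. For each $i$ and $j$, add $|(v_j-\hat x_i)^2-(v_{j-1}-\hat x_i)^2|$ to $\alpha(\hat p_i,j)$ if $v_j>\hat x_i$, and to $\beta(\hat p_i,j)$ otherwise. The contributions of observation $i$ to $E_\Omega(F)$ telescope to $(\hat x_i-f(\hat p_i))^2$.
\end{proof}

The next fact is a form of the known linear bound on the complexity of a union of orthants in three dimensions (\citet{boissonnat}). The \emph{height} of $F$ at $p$ is the number of $j$ with $(p,j)\in F$.

\begin{lemma}\label{lem:planar}
A down-set with $k$ peaks has at most $2k+1$ pits, and its height is constant on each rectangle of a tiling of $[n_1]\times[n_2]$ by at most $2k+1$ rectangles. A down-set with $k$ pits has at most $2k+1$ peaks.
\end{lemma}

\begin{proof}
Insert the quadrants $\{p\le q\}$ of the peaks $(q,j)$ in order of non-increasing $j$. At each stage, call \emph{corners} the minimal uncovered points of the plane. There is one corner initially. An insertion creates at most two, one in column $q_1+1$ and one in row $q_2+1$. So at most $2k+1$ points are ever corners. Each pit projects onto such a point, and distinct pits have distinct projections.

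The region newly covered by a quadrant splits by vertical cuts into one rectangle for each corner that it covers. Inserting the whole plane last, at height zero, gives the tiling. The last statement follows from the first by complementing and reflecting.
\end{proof}

\subsection{Solution by planar separators}

\begin{thm}\label{thm:exact}
LSP2 can be solved exactly in time $(IX)^{\mathcal{O}(\sqrt K)}$.
\end{thm}

\begin{proof}
Use Proposition~\ref{prop:lift} with $V=V_0$. Consider tilings of $[I]^2$ by rectangles, each with a height and a mark. The mark is \emph{paid}, or it asserts one of three things: the height is zero, the point just to the right of the top right corner has the same height, or the point just above that corner has the same height. A tiling is \emph{valid} if the assertions are true and heights do not increase from any point to its right or upper neighbor. Every peak of a valid tiling lies over the top right corner of a paid rectangle. Conversely, by Lemma~\ref{lem:planar}, an optimal solution has a valid tiling with at most $2K+1$ rectangles, at most $K$ of them paid.

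Validity only involves pairs of adjacent points. Therefore, once some rectangles have been placed, the connected components of the uncovered region can be completed independently. The contact graph of $k$ rectangles that tile a component is planar. By \citet{lipton}, deleting at most $2\sqrt{2k}$ of them leaves components with at most $2k/3$ rectangles each.

We try all $|\Omega|^{\mathcal{O}(\sqrt k)}$ choices of these rectangles, with their heights and marks. For each choice, we solve the remaining components recursively with the bound $\lfloor2k/3\rfloor$, for every number of paid rectangles. We then share the paid rectangles among the components by the knapsack recursion. The time satisfies $\tau(k)\le|\Omega|^{\mathcal{O}(\sqrt k)}\tau(\lfloor2k/3\rfloor)$, so $\tau(2K+1)=|\Omega|^{\mathcal{O}(\sqrt K)}$.
\end{proof}

\section{Approximation scheme}\label{s:scheme}

To avoid guessing $\sqrt K$ rectangles, we guess only a coarse picture of the optimal surface and a division of it into two parts. Along the border between the parts, we copy an incumbent solution $G$. This makes the parts independent. However, monotonicity propagates the copied decisions away from the border, so we need a border from which they reach little.

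\subsection{A separator for monotone surfaces}

A \emph{grid} divides each axis of $\Omega$ into intervals. Each interval defines a \emph{slab}, which is \emph{thick} if the interval has more than one element. The products of three intervals are the \emph{boxes}. We identify boxes with their triples of indices and order them componentwise. Two boxes are \emph{adjacent} if their indices differ by a unit vector $e_l$.

Fix a down-set $F$. A box is a \emph{boundary box} if it meets both $F$ and its complement. An \emph{item} is a point of $\Omega$ or an axis-parallel line of $\Omega$. Each item has a \emph{region}, which is a set of boundary boxes:
\begin{itemize}
\item[-] the region of a point in a boundary box $a$ consists of all boundary boxes comparable with $a$;
\item[-] the region of any other point is empty;
\item[-] the region of a line consists of the boundary boxes that it meets.
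\end{itemize}
If the boundary boxes have been given colors $1$ and $2$, an item is \emph{mixed} when its region contains both colors.

We use the following theorem of \citet{lee}. If the vertices of a graph with $n\ge2$ vertices and $m$ edges are connected vertex sets of a planar graph, joined when they intersect, then one can delete $\mathcal{O}(\sqrt m)$ vertices so that each remaining component has at most $2n/3$ vertices.

\begin{lemma}\label{lem:sep}
There is an absolute constant $c_0\ge1$ with the following property. Let $F$ be a down-set, $s$ a positive integer, and $\nu$ a rational probability distribution on the items that gives each line mass at most $1/s$. Any grid can be refined by at most $2s$ cuts per axis, and the boundary boxes of the refinement can be colored, so that:
\begin{enumerate}
\item the mixed items have mass at most $c_0/\sqrt s$;
\item for each color, the items whose region contains that color have mass at most $2/3+c_0/\sqrt s$.
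\end{enumerate}
If the refinement has at most $S$ slabs per axis, it has at most $4S^2$ boundary boxes.
\end{lemma}

\begin{proof}
The mass of a slab is that of the points in it and of the lines in it perpendicular to its axis. Scan each axis, and isolate a coordinate whenever it brings the mass accumulated since the last isolated one above $1/s$. This takes at most $2s$ cuts. Afterwards, every thick slab has mass at most $1/s$.

Let $\Gamma$ be the set of boundary boxes. A box is in $\Gamma$ exactly when its lowest point is in $F$ and its highest point is not. This has two consequences.
\begin{itemize}
\item[(a)] A box that lies between two boxes of $\Gamma$ is in $\Gamma$.
\item[(b)] Two boxes $a\le b$ of $\Gamma$ share a thick slab. Otherwise the highest point of $a$ would lie weakly below the lowest point of $b$.
\end{itemize}
By (b), the map $b\mapsto(b_1-b_3,b_2-b_3)$ is injective on $\Gamma$, so $|\Gamma|\le4S^2$. It sends adjacent boxes to neighbors in the triangular lattice, so the adjacency graph of $\Gamma$ is planar. By (a), every non-empty region is connected in this graph, and the region of a line is an interval of boxes. We also have the following bounds.
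\begin{itemize}
\item[(c)] The points in the boundary boxes comparable with a given boundary box have mass at most $3/s$, by (b).
\item[(d)] The lines of a given direction through a given box have mass at most $1/s$. Indeed, either they lie in a common thick slab, or there is only one.
\end{itemize}

We claim that two independent items drawn from $\nu$ have intersecting regions with probability $\mathcal{O}(1/s)$.

\emph{Two points}, in boxes $a,b\in\Gamma$. If their regions meet, then $a$ and $b$ are comparable, or have a common upper bound in $\Gamma$, or have a common lower bound in $\Gamma$. The first event has probability at most $3/s$. In the second, the componentwise maximum $a\vee b$ is in $\Gamma$. One of the two boxes, say $a$, is at least as large as the other in two coordinates. Fix $a$ and the remaining coordinate $l$. Among the boxes $b\in\Gamma$ with $a\vee b\in\Gamma$ and $b\le a$ outside coordinate $l$, let $b^*$ maximize $b_l$. All of them lie below $a\vee b^*$, so their points have mass at most $3/s$ by (c). The second event thus has probability at most $2\cdot3\cdot3/s$. The third is symmetric.

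\emph{A point and a line.} If the regions meet, the box of the point is comparable with one of the two end boxes of the region of the line. Given the line, this has probability at most $6/s$.

\emph{Two lines.} Parallel lines are covered by (d). Suppose that the lines have directions $e_1$ and $e_2$ and share a box $b\in\Gamma$. The other pairs of directions are alike. The probability that they lie in a common thick slab of the third axis is at most $1/s$. If their common slab is not thick, then $b-e_2$ and $b+e_1$ are not both in $\Gamma$, by (b). Hence $b$ is an end box of one of the two regions. By (d), the other line passes through such a box with probability $\mathcal{O}(1/s)$. This proves the claim.

Now take $n\ge2$ copies of items in total, in proportion to $\nu$, and discard those with empty regions. The intersection graph of the regions has $\mathcal{O}(n^2/s)$ edges. By Lee's theorem, deleting at most $c_0n/\sqrt s$ copies leaves components of size at most $2n/3$. These can be arranged in two groups of size at most $2n/3$ each, by filling the first group in order of decreasing size until it reaches $n/3$. Give color $1$ to the union of the regions of the first group, and color $2$ to the rest of $\Gamma$. The region of a copy in group $i$ has color $i$ only, and both statements follow.
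\end{proof}

\subsection{Splitting along the incumbent}

Fix a down-set $G$, the incumbent. An \emph{edge line} is an axis-parallel line through a peak or a pit of $G$. For $D\subseteq\Omega$, let $\ell(D)$ be the number of edge lines that meet $D$. Fix also a depth $T\ge1$ and an accuracy $\delta\le1/100$, and put
\begin{equation}\label{eq:param}
s=\lceil(40c_0/\delta)^2\rceil,\qquad S=2sT+1,\qquad k_0=\lceil500S^2/\delta\rceil .
\end{equation}
All grids below arise from the one-box grid by at most $T$ refinements of at most $2s$ cuts per axis. They therefore have at most $S$ slabs per axis. A set $Z$ is \emph{convex} if $z\le w\le z'$ and $z,z'\in Z$ imply $w\in Z$.

\begin{definition}
A \emph{state} consists of a grid, a union $D$ of its boxes, and a convex set $Z\subseteq D$ such that
\begin{equation}\label{eq:inv}
D\cap G\cap Z^\uparrow\subseteq Z .
\end{equation}
A \emph{split} of the state refines the grid by at most $2s$ cuts per axis and labels each box \emph{in}, \emph{out}, $1$ or $2$. The union $L$ of the in-boxes must satisfy $L=L^\downarrow$, the union $O$ of the out-boxes must satisfy $O=O^\uparrow$, and at most $4S^2$ boxes may have labels $1$ or $2$.
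\end{definition}

The set $Z$ contains the points that remain to be decided. Given a split, an \emph{interface pair} is a pair of points $z$ and $z'=z+e_l$ of $D$ whose boxes have labels $1$ and $2$, in either order. If $z'\in G$, we say that $z$ is \emph{forced in}. Otherwise $z'$ is \emph{forced out}. Define
\begin{align*}
L'&=L\cup\{\text{points forced in}\}^\downarrow, & D_i&=D\cap\{\text{boxes labeled }i\},\\
O'&=O\cup\{\text{points forced out}\}^\uparrow, & Z_i&=(Z\cap D_i)\setminus(L'\cup O'),
\end{align*}
for $i=1,2$. Note that $L'\setminus L\subseteq G$ and that $O'\setminus O$ is disjoint from $G$. It follows that $L'\cap O'=\emptyset$, since no point of $O$ lies below a forced point and no point of $L$ lies above one.

The first lemma says that every split produces two independent subproblems.

\begin{lemma}\label{lem:sound}
For every split, $(D_1,Z_1)$ and $(D_2,Z_2)$, with the refined grid, are states. If $F_i$ is a down-set of $Z_i$ for $i=1,2$, then $(L'\cap Z)\cup F_1\cup F_2$ is a down-set of $Z$.
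\end{lemma}

\begin{proof}
The set $Z_1\cup Z_2=Z\setminus(L'\cup O')$ is convex. Suppose that a point of $Z_1$ were comparable with a point of $Z_2$. A monotone path of unit steps between them would stay in $Z_1\cup Z_2$ and contain an interface pair. One point of that pair is forced, a contradiction. Thus no point of $Z_1$ is comparable with a point of $Z_2$, and each $Z_i$ is convex.

Let $w\in D_i\cap G$ lie above $z\in Z_i$. Then $w\in Z$ by \eqref{eq:inv}. Also $w\notin L'$ because $z\notin L'$, and $w\notin O'$ because $w\in G\setminus O$. Hence $w\in Z_i$, which is \eqref{eq:inv} for the new state.

Finally, a point of $Z$ below a point of $F_i$ is not in $O'$ or in the other part. It therefore lies in $L'$ or in $F_i$.
\end{proof}

The second lemma says that some split is balanced and almost free. For a down-set $F$ of $Z$, we call $\kappa(F)+\ell(D)$ the \emph{size} of $F$ in the state.

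\begin{lemma}\label{lem:split}
Let $F$ be a down-set of $Z$ with size $k\ge k_0$. There is a split such that, if $k_i$ denotes the size of $F\cap Z_i$ in the state $(D_i,Z_i)$, then:
\begin{enumerate}
\item $\kappa(L'\cap Z)\le\delta k$;
\item $\kappa(F\cap Z_1)+\kappa(F\cap Z_2)\le\kappa(F)+\delta k$;
\item $k_1+k_2\le(1+\delta)k$ and $k_1,k_2\le4k/5$;
\item $F'=(L'\cap Z)\cup(F\cap Z_1)\cup(F\cap Z_2)$ satisfies $E_Z(F')\le E_Z(F)+\delta E_Z(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give mass $0.9/k$ to each peak of $F$ and to each edge line that meets $D$. Spread a further mass $0.1$ over the points of $Z$ in proportion to $c_G$. If $E_Z(G)=0$, put this mass on any point. Since $k\ge s$, Lemma~\ref{lem:sep} applies to this distribution and to $F^\downarrow$. Label a box \emph{in} if it is contained in $F^\downarrow$, \emph{out} if it is disjoint from $F^\downarrow$, and with its color otherwise. This is a split. The mixed items have mass at most $\delta/40$. So at most $\delta k/20$ of the peaks and edge lines just considered are mixed. Put
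\[
m=25S^2+\delta k/20,\qquad\text{so that}\qquad 25\le m\le\delta k/10 .
\]

We first show that $L'$ has at most $m$ peaks. The set $L$ has at most $S^2$, one for each column of boxes. There are at most $12S^2$ pairs of adjacent boxes in $D$ with labels $1$ and $2$. Consider one of them, say $b$ and $b+e_3$, and let $R\times\{j\}$ be the lowest layer of $b+e_3$. The points forced in at this pair lie directly under the set $G\cap(R\times\{j\})$. At most two maximal elements of this set are in the last row or column of $R$. Any other is maximal in the whole layer $G\cap\{z_3=j\}$. The line through it in direction $e_3$ then contains a peak of $G$, so it is an edge line that meets $D$, and it is mixed. On each such line, only the highest point forced in can be a peak of $L'$. This gives at most $S^2+24S^2+\delta k/20=m$ peaks. The symmetric argument, with the pits of $G$, shows that $O'$ has at most $m$ minimal elements.

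\emph{Statement 1.} Let $z\in L'\cap Z$, and let $w\ge z$ be a peak of $L'$. If $w\in L$, then $w\in F^\downarrow$, and $w\in Z$ by convexity. Otherwise $w$ is forced in, so $w\in D\cap G$, and $w\in Z$ by \eqref{eq:inv}. Hence every peak of $L'\cap Z$ is a peak of $L'$.

\emph{Statement 2.} Let $z\in F\cap Z_i$, and let $w\in F^\downarrow\setminus O'$ lie above $z$. Then $w\in Z$ by convexity and $w\notin L'$, so $w\in F\cap Z_i$. Thus every peak of $F\cap Z_i$ is a peak of $F^\downarrow\setminus O'$.

A peak of $F$ that lies in $O'$ is in neither $L$ nor $O$, and it lies above both points of an interface pair. It is therefore mixed. Let $M$ be the set of mixed peaks of $F$. It follows that each peak of $F^\downarrow\setminus O'$ is a peak of $F$ or a peak of $M^\downarrow\setminus O'$. By Lemma~\ref{lem:planar}, $M^\downarrow$ has at most $2m+1$ pits. So $M^\downarrow\setminus O'$ has at most $3m+1$ pits, and hence at most $6m+3$ peaks. Consequently, $F\cap Z_1$ and $F\cap Z_2$ together have at most $6m+3\le\delta k$ peaks that are not peaks of $F$.

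\emph{Statement 3.} An edge line that meets both $D_1$ and $D_2$ is mixed, so $k_1+k_2\le k+7m+3\le(1+\delta)k$. The peaks of $F$ in $Z_i$, and the edge lines that meet $D_i$, have color $i$ in their regions. Therefore
\[
k_i\le\frac{2/3+\delta/40}{0.9}\,k+\delta k\le\frac45\,k .
\]

\emph{Statement 4.} A point of $F'\setminus F$ is in $L'\setminus L$. Hence it belongs to $G$, lies in a boundary box, and lies below both points of an interface pair. In particular, it is mixed. Symmetrically, a point of $F\setminus F'$ is outside $G$ and is mixed. So $F'$ differs from $F$ only at mixed points, and there it agrees with $G$. The sum of $c_G$ over the mixed points of $Z$ is at most $10(\delta/40)E_Z(G)$.
\end{proof}

\subsection{Dynamic programming over splits}

Algorithm~\ref{alg:scheme} tries every split. Like the shortest-path algorithm for one variable, it keeps only non-dominated partial solutions.

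\begin{algorithm}[htpb]
\caption{$\textsc{Solve}(\text{state},t)$}
\label{alg:scheme}
\begin{algorithmic}[1]
\STATE Let $N$ be the list of all down-sets of $Z$ with at most $k_0$ peaks
\IF{$t>0$}
\FOR{each split of the state}
\STATE $N_i=\textsc{Solve}((D_i,Z_i),t-1)$ for $i=1,2$, with the refined grid
\STATE Add $(L'\cap Z)\cup F_1\cup F_2$ to $N$ for all $F_1\in N_1$ and $F_2\in N_2$
\ENDFOR
\ENDIF
\STATE For each number of peaks, keep one member of $N$ with least $E_Z$
\RETURN $N$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rec}
Let $F$ be a down-set of $Z$ with size $k\le k_0(5/4)^t$. Then the list returned by $\textsc{Solve}(\text{state},t)$ contains a down-set $\widehat F$ of $Z$ with
\[
\kappa(\widehat F)\le\kappa(F)+2\big((1+\delta)^t-1\big)k,\qquad E_Z(\widehat F)\le E_Z(F)+t\delta E_Z(G).
\]
\end{lemma}

\begin{proof}
We use induction on $t$. If $k\le k_0$, then $F$ itself is listed in line 1. Otherwise $t>0$, and the algorithm tries the split of Lemma~\ref{lem:split}. The induction hypothesis applies to $F\cap Z_1$ and $F\cap Z_2$. By Lemma~\ref{lem:sound}, the two sets that it provides combine into a down-set of $Z$. The number of its peaks is at most
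\[
\delta k+\kappa(F)+\delta k+2\big((1+\delta)^{t-1}-1\big)(1+\delta)k=\kappa(F)+2\big((1+\delta)^t-1\big)k .
\]
Its error is at most $E_Z(F')+(t-1)\delta\,(E_{Z_1}(G)+E_{Z_2}(G))$, which does not exceed $E_Z(F)+t\delta E_Z(G)$.
\end{proof}

The loss is a small fraction of the error of the incumbent, however poor the incumbent is. We can therefore start from the empty set and iterate.

\begin{prop}\label{prop:dsp}
Consider an instance of DSP with optimal value $E^*$. A down-set with at most $(1+\eps)K$ peaks and error at most $(1+\eps)E^*$ can be found in time $|\Omega|^{\mathcal{O}(\eps^{-5}\log^7(2K))}$ times a polynomial in the encoding length of the weights.
\end{prop}

\begin{proof}
Scale the weights to integers. Take $T=\lceil\log_{5/4}(22K)\rceil$ and $\delta=\eps/(100T)$. Suppose that $G$ has at most $2K$ peaks. By Lemma~\ref{lem:planar}, it has at most $3(6K+1)\le21K$ edge lines. So an optimal solution has size at most $22K$ in the state with the one-box grid and $D=Z=\Omega$. Run Algorithm~\ref{alg:scheme} on this state with $t=T$. Since $(1+\delta)^T-1\le\eps/50$, Lemma~\ref{lem:rec} shows that the best returned set with at most $(1+\eps)K$ peaks has error at most
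\[
E^*+\frac{\eps}{100}\,E_\Omega(G).
\]
Make this set the new incumbent and repeat, starting from $G=\emptyset$. After $j$ rounds, the error is at most $(1+\eps/50)E^*+100^{-j}E_\Omega(\emptyset)$. Stop when the last term is below $\eps/2$. Errors are integers, so the bound $(1+\eps)E^*$ follows both when $E^*=0$ and when $E^*\ge1$.

A down-set of $[S]^3$ is a sequence of $S$ planar staircases, so there are at most $4^{S^2}$ of them. Each state thus has $|\Omega|^{\mathcal{O}(s)}2^{\mathcal{O}(S^2)}$ splits. One round takes $|\Omega|^{\mathcal{O}(TS^2+k_0)}$ operations, and $TS^2+k_0=\mathcal{O}(T^7/\eps^5)$ by \eqref{eq:param}.
\end{proof}

\begin{thm}\label{thm:main}
Given an instance of LSP2, a function $f$ with at most $(1+\eps)K$ steps and $ER(f)\le(1+\eps)\OPT_K$ can be computed deterministically in time
\[
\big(\eps^{-1}I\log(IX)\big)^{\mathcal{O}(\eps^{-5}\log^7(2K))}.
\]
\end{thm}

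\begin{proof}
Combine the third statement of Lemma~\ref{lem:values} with Propositions~\ref{prop:lift} and~\ref{prop:dsp}, using $\eps/10$ in place of $\eps$.
\end{proof}

Proposition~\ref{prop:dsp} uses nothing about the weights except their sign. For a given finite set of admissible values, it therefore covers any non-negative losses that first decrease and then increase in the fitted value. This includes the asymmetric absolute loss that \citet{bucarey} associate with two-price settlements. If the limit $K$ is strict, one can run the scheme with $K'=\lfloor K/(1+\eps)\rfloor$ and obtain at most $K$ steps with error at most $(1+\eps)\OPT_{K'}$.

\section{A fit in nearly linear time}\label{s:fast}

A much faster algorithm is available if more steps are tolerated. Ordinary isotonic regression can be solved by bisecting the range of values and computing one level set at a time (\citet{hochbaum,stout}). We do the same, but charge a penalty $\lambda>0$ for each corner that a level set does not inherit.

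Bisect $[0,X]$ to the least depth $T$ at which the intervals have length $\eta$ with $I\eta^2\le1/64$. Then $T=\mathcal{O}(\log(IX))$. Each interval $J$ of this tree receives two down-sets $B_J\subseteq A_J$ of $[I]^2$, and it \emph{holds} the prices in $A_J\setminus B_J$. At the root, $B_J=\emptyset$ and $A_J=[I]^2$.

At an internal interval $J$ with midpoint $t_J$, we choose a down-set $C$ with $B_J\subseteq C\subseteq A_J$. The upper half of $J$ receives $B_J\subseteq C$, and the lower half receives $C\subseteq A_J$. The set $C$ is chosen to minimize
\begin{equation}\label{eq:node}
\sum_{i:\ \hat p_i\in A_J\setminus B_J}\big(\dist(\hat x_i,J_i)^2-\dist(\hat x_i,J)^2\big)+\lambda\,n_J(C).
\end{equation}
Here $J_i$ is the half that holds $\hat p_i$, and $n_J(C)$ counts the maximal points of $C$ that are maximal in neither $A_J$ nor $B_J$. Let $f_\lambda(p)$ be the left end of the leaf interval that holds $p$. The chosen sets are the level sets $\{f_\lambda\ge t_J\}$, and one step at each of their maximal points represents $f_\lambda$. So $f_\lambda$ has at most $1+n_\lambda$ steps, where $n_\lambda$ is the sum of the chosen counts $n_J(C)$.

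\begin{lemma}\label{lem:bisect}
For every $f\in\mathcal{F}_K$,
\[
ER(f_\lambda)+4\lambda n_\lambda\le21\,ER(f)+264\lambda KT+1/16 .
\]
\end{lemma}

\begin{proof}
Call a step $(q,u)$ of $f$ \emph{near} $J$ if $t_J<u\le t_J+33|J|$. We bound \eqref{eq:node} by its value at $C^*=B_J\cup(A_J\cap Q^\downarrow)$, where $Q$ is the set of limits of the near steps. A maximal point of $A_J\cap\{q\}^\downarrow$ that is not maximal in $A_J$ lies in the row or the column of $q$. Thus $n_J(C^*)\le2|Q|$. Each step is near at most $33$ intervals of each depth, so these counts add up to at most $66KT$.

Fix an observation $(p,x)$, and put $r=|x-f(p)|$ and $\hat r=|x-f_\lambda(p)|$. Its term in \eqref{eq:node} vanishes if it is sent to the half on the same side of $t_J$ as $x$. In any case, the term is at most $\min\{|x-t_J|^2,|J|\,|x-t_J|\}$. Under $C^*$, it can be non-zero in only two situations.

First, $t_J$ may lie between $x$ and $f(p)$, so that $|x-t_J|\le r$. The midpoints of distinct intervals longer than $2r$ are more than $r$ apart, so at most one of them is in this situation. The shorter intervals that hold $p$ have total length at most $4r$. These terms add up to at most $5r^2$.

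Second, we may have $f(p)>t_J+33|J|$. Since $f_\lambda(p)\in J$, this gives $r+\hat r>32|J|$. Such intervals have total length at most $(r+\hat r)/16$, and for them $|x-t_J|\le2(r+\hat r)$. These terms add up to at most $(r+\hat r)^2/8\le(r^2+\hat r^2)/4$.

For the chosen sets, the terms of the observation telescope to the squared distance from $x$ to its leaf interval. This is at least $\hat r^2/2-\eta^2$. Summing over all intervals and observations,
\[
\tfrac12ER(f_\lambda)-I\eta^2+\lambda n_\lambda\le\tfrac{21}4ER(f)+\tfrac14ER(f_\lambda)+66\lambda KT . \qedhere
\]
\end{proof}

\begin{thm}\label{thm:fast}
A function with $\mathcal{O}(K\log(IX))$ steps and error at most $23\,\OPT_K$ can be computed in $\mathcal{O}(I\log^4(IX))$ arithmetic operations.
\end{thm}

\begin{proof}
Put $E=\max\{\OPT_K,1/16\}$, so that $1/16\le E\le IX^2$. Among $\mathcal{O}(\log(IX))$ known powers of two, there is a $\lambda$ with $E/2\le264\lambda KT\le E$. For this value, Lemma~\ref{lem:bisect} gives $ER(f_\lambda)\le21\,\OPT_K+2E$ and $n_\lambda\le3036KT$. We try all these powers and keep the best fit that satisfies the last bound. If its error is below $1/4$, we round it as in Lemma~\ref{lem:values}. The result has error at most $23\,\OPT_K$, also when $\OPT_K=0$.

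It remains to minimize \eqref{eq:node}. Call \emph{free} the maximal points of $A_J$ outside $B_J$. We must choose a staircase under the free points. It pays a signed weight for each held observation that it covers, and $\lambda$ for each maximal point that is not free. Paid points may be assumed to use coordinates of held observations.

Sweep the relevant columns from left to right, and let $W(y)$ be the least cost so far with current height $y$. An observation at height $y_0$ adds its weight to all $W(y)$ with $y\ge y_0$. After the weights of a column have been added, we make three kinds of update:
\begin{itemize}
\item[-] for each observation in the column, at height $y_0$, cap all $W(y)$ with $y<y_0$ at $\lambda+\min_{y'\ge y_0}W(y')$;
\item[-] for a free point in the column, at height $y_0$, cap all $W(y)$ with $y<y_0$ at $W(y_0)$;
\item[-] delete the heights that no longer lie under a free point.
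\end{itemize}
The first update restores $W(y)\le\lambda+W(y')$ for all $y<y'$, and so accounts for every paid descent. The answer is the final $W(0)$. A segment tree with delayed updates of the form $w\mapsto\min\{w+a,b\}$ performs each operation in logarithmic time. Storing a predecessor with each cap recovers the staircase, and hence the free points of the two halves.

In an optimal staircase, each paid point covers an observation that no other maximal point covers. Hence $n_\lambda\le IT$. The intervals of one depth hold disjoint sets, so together they involve $\mathcal{O}(IT)$ observations and free points. One value of $\lambda$ thus takes $\mathcal{O}(IT^2\log I)$ operations.
\end{proof}

\section{Lower bounds on the solution time}\label{s:hard}

Under the Exponential Time Hypothesis (ETH), there is no computable $\phi$ such that the existence of a $k$-clique in a graph with $n$ vertices can be decided in time $\phi(k)n^{o(k)}$ (\citet{chen}). We encode this problem with $k^2+1$ steps, using the grid formulation of \citet{marx}.

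\begin{thm}\label{thm:hard}
LSP2 is NP-hard, even if $X$ is written in unary. Under ETH, it cannot be solved in time $\phi(K)(IX)^{o(\sqrt K)}$ for any computable $\phi$.
\end{thm}

\begin{proof}
Number the ordered pairs of vertices from $1$ to $N=n^2$. The graph has a $k$-clique if and only if there are pairs $y_{ij}$, for $i,j\in[k]$, such that:
\begin{itemize}
\item[(i)] the two vertices of $y_{ij}$ are equal if $i=j$, and adjacent otherwise;
\item[(ii)] $y_{ij}$ and $y_{i+1,j}$ have the same second vertex;
\item[(iii)] $y_{i,j+1}$ and $y_{ij}$ have the same first vertex.
\end{itemize}

\emph{Anchors.} Put $K=k^2+1$ and
\[
A_{ij}=2((k+1)i-j),\qquad B_{ij}=2((k+1)j-i),\qquad r_{ij}=k^2+1-(i-1)k-j .
\]
The $A_{ij}$ are distinct even numbers. We have $A_{i'j'}\ge A_{ij}$ exactly when $i'>i$, or $i'=i$ and $j'\le j$. The symmetric statement holds for the $B_{ij}$. The $r_{ij}$ are distinct members of $[k^2]$ and decrease in both indices.

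Let $f^0$ have the steps $((A_{ij},B_{ij}),U+r_{ij})$ and a base step $((Q,Q),U)$, where $Q=2(k+1)^2$ and the positive integer $U$ is fixed below. The \emph{anchors} are $(Q,Q)$ and, for all $i,j$, the points
\[
(A_{ij}-1,B_{ij}-1),\qquad(A_{ij}+1,B_{ij}-1),\qquad(A_{ij}-1,B_{ij}+1).
\]
Their responses are given by $f^0$. The response is $U+r_{ij}$ at the first of these three points, and smaller at the other two.

Suppose that $f\in\mathcal{F}_K$ fits every anchor within $\eta<1/2$. Then $f$ has exactly one step with value within $\eta$ of each of the $K$ step values of $f^0$. Its base step covers $(Q,Q)$, and the limit of its step $(i,j)$ lies in
\begin{equation}\label{eq:window}
[A_{ij}-1,A_{ij}+1)\times[B_{ij}-1,B_{ij}+1).
\end{equation}
Call $f$ \emph{regular} if its limits satisfy these conditions and its values are exactly those of $f^0$. A regular function fits the anchors exactly.

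\emph{Cells.} The \emph{cell} at $(A,B)$ consists of the points $(A+\frac a{N+2},B+\frac b{N+2})$ with $a,b\in[N+1]$. For a regular $f$, let $a_{ij}\in\{0,\dots,N+1\}$ count the numbers $A_{ij}+\frac a{N+2}$ that do not exceed the first limit of step $(i,j)$. Define $b_{ij}$ likewise. We use three kinds of cells, each associated with two of these variables:
\[
(A_{ij},B_{ij}):(a_{ij},b_{ij}),\quad
(A_{ij},B_{i+1,j}):(a_{ij},b_{i+1,j}),\quad
(A_{i,j+1},B_{ij}):(a_{i,j+1},b_{ij}).
\]
On a cell with variables $(a^*,b^*)$, every regular $f$ has the form
\begin{equation}\label{eq:bilinear}
f(a,b)=\gamma\,\mathbb{I}[a\le a^*]\,\mathbb{I}[b\le b^*]+\psi_1(a)+\psi_2(b),
\end{equation}
where $\gamma$ is a non-zero integer that depends only on the cell. To see this, note that all steps other than the one or two involved cover the cell entirely or not at all. Let $u'$ be the largest value among those that cover it. For the first kind, $\gamma=U+r_{ij}-u'>0$. For the second kind, the other covering steps are the base step and those with $i'>i$ and $j'>j$. So $f=U+r_{ij}$ if $a\le a^*$. If $a>a^*$, then $f=U+r_{i+1,j}$ for $b\le b^*$ and $f=u'$ otherwise. Hence $\gamma=u'-U-r_{i+1,j}<0$. The third kind is symmetric.

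Assign to each cell a relation on $[N]^2$. For the first kind, the two variables must be equal and satisfy (i). For the other kinds, they must satisfy (ii) and (iii), respectively. All the relations can be met if and only if there is a $k$-clique. Let $\Phi$ be the indicator of the relation of a cell, extended by zero outside $[N]^2$, and put
\[
w(a,b)=\operatorname{sign}(\gamma)\big(\Phi(a,b)-\Phi(a-1,b)-\Phi(a,b-1)+\Phi(a-1,b-1)\big).
\]
Then $|w|\le2$, and all row and column sums of $w$ on the cell vanish. By \eqref{eq:bilinear}, the sum of $w\cdot(f-U)$ over the cell is $|\gamma|\Phi(a^*,b^*)$. Let $\gamma_0$ be the sum of $|\gamma|$ over all cells. For a regular $f$, the sum $\sum w(f-U)$ over all cell points equals $\gamma_0$ if every relation holds, and is at most $\gamma_0-1$ otherwise.

\emph{Responses.} Let $n_0$ be the number of cell points, $H=2n_0k^4$ and $U=2H$. Give each cell point the response $U+Hw\ge0$. The error of any $f$ on these points is
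\begin{equation}\label{eq:expand}
H^2\sum w^2-2H\sum w(f-U)+\sum(f-U)^2 .
\end{equation}
Put $\Theta=H^2\sum w^2-2H\gamma_0+n_0k^4$, and repeat each anchor $16n_0^2\max\{\Theta,1\}$ times.

If there is a clique, the corresponding regular function has error at most $\Theta$. Conversely, let $f\in\mathcal{F}_K$ have $ER(f)\le\Theta$. Then $f$ fits the anchors within $\eta=1/(4n_0)$. By \eqref{eq:window}, it is uniformly within $\eta$ of a regular function. If there were no clique, we would have $\sum w(f-U)\le\gamma_0-1+2n_0\eta=\gamma_0-1/2$. Then \eqref{eq:expand} would be at least $H^2\sum w^2-2H\gamma_0+H>\Theta$, a contradiction.

Both $I$ and $X$ are polynomial in $n$, and $\sqrt K\le k+1$. The two statements follow.
\end{proof}

The definition of $\mathcal{F}_K$ makes sense for prices in $\mathbb{R}^d$. Our last result shows that Theorem~\ref{thm:main} depends on the dimension.

\begin{prop}\label{prop:four}
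Suppose that NP does not have quasi-polynomial algorithms. Then there is an $\eps>0$ such that, for prices in $\mathbb{R}^4$ and responses in $\{0,1\}$, no quasi-polynomial algorithm always finds a fit with at most $(1+\eps)K$ steps and zero error when $\OPT_K=0$.
\end{prop}

\begin{proof}
Covering given points of the plane by as few as possible of some given axis-parallel rectangles is APX-hard (\citet{changrant}). Map a point $(y,z)$ to the price $(y,-y,z,-z)$, with response $1$. Map a rectangle $[a,b]\times[c,d]$ to the vector $(b,-a,d,-c)$. Containment then becomes the componentwise order.

Consider the product of the four sets of coordinates of these prices. Give response $0$ to each of its points that lies below no rectangle vector. A cover by $j$ rectangles gives an exact fit with $j$ steps. Conversely, take a step of an exact fit that has a positive value and covers some prices with response $1$. It also covers their componentwise maximum, which must therefore lie below a rectangle vector. So an exact fit with $j$ steps gives a cover by at most $j$ rectangles. Running the supposed algorithm for every $K$ would approximate the covering problem within $1+\eps$.
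\end{proof}

\section{Conclusions}\label{s:conc}

The polynomial exact solution of segmented isotonic regression does not extend to two variables unless $\mathrm{P}=\mathrm{NP}$. For polynomially bounded integer responses, and under ETH, the best exponent for an exact algorithm is of order $\sqrt K$. If the number of steps and the error may each exceed their targets by an arbitrarily small fixed fraction, the exponent falls to a power of $\log K$, on every cloud of points. With a logarithmic factor more steps, nearly linear time suffices for a constant-factor error.

The exponent in Theorem~\ref{thm:main} is far too large for practical use, and we have not tested any of the algorithms numerically. We do not know whether the scheme can be made polynomial, whether its $\eps K$ additional steps are necessary, or whether it extends to three variables.

\end{document}
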